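\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dex}{\Delta_{\mathrm{ex}}}
\newcommand{\Dint}{\Delta_{\mathrm{int}}}

\begin{document}
\title{No need to separate: sharp recovery and integrality thresholds for the $k$-median LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $k$-median linear program on $n$ uniform points from each of $k$ unit balls in $\RR^m$. Existing recovery guarantees require center separation $\Delta>2$ and an unspecified large $n$. We ask what separation is needed for a given $n$ when the dimension is large. Let $\rho=n^{-1/m}$. For $k=e^{o(m)}$ and every $n$ above a fixed polynomial in $mk$, we show that exact recovery has a sharp threshold at
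$\Delta^2=2(1-\rho^2)+2\sqrt{1-\rho^4}$,
whatever the arrangement of the balls. The threshold separation is always below $2$, and it tends to $0$ when $n=e^{o(m)}$. The program stays integral, and labels almost all points correctly, down to a second, smaller separation. For fixed $k$ this decreases from $2(\log m/m)^{1/4}$ to $\sqrt{8\log m/m}$ as $n$ grows. It is also sharp: just below it, the optimum for two balls is fractional with high probability.
\end{abstract}
\maketitle

\section{Introduction}
The solution of a convex relaxation usually has to be rounded. When it happens to be integral, it solves the original combinatorial problem and comes with a proof of optimality. Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward \cite{ABCKVW} proposed to compare clustering relaxations by how well separated the clusters must be for this to occur. Their main theorem says that the $k$-median LP recovers clusters sampled from disjoint balls once the sample is large enough.

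Disjointness is necessary if the sample grows while the dimension stays fixed. In high dimension, however, a sample of realistic size never meets the overlap of two balls, and it has no point near their centers either. The first fact helps the $k$-median problem and the second hurts it. In this paper we determine the balance between them.

\subsection{The $k$-median problem and the ball model}
Given a finite set $P\subset\RR^m$, the $k$-median problem asks for $k$ centers in $P$ minimizing the sum of the distances from each point to its nearest center. Its standard relaxation is
\begin{equation}\label{LP}
\min\sum_{p,q\in P}|p-q|\,\pi_{pq}\quad\text{subject to}\quad
\sum_{p}\pi_{pq}=1\ \ \forall q,\qquad 0\le \pi_{pq}\le y_p\le1,\qquad \sum_p y_p=k .
\end{equation}
Fix $c_1,\dots,c_k\in\RR^m$ with minimum pairwise distance $\Delta$. The planted cluster $A_i$ consists of $n$ uniform points of the ball $B(c_i,1)$, all points are independent, and $P=\bigcup_i A_i$. \emph{Exact recovery} means that \eqref{LP} has a unique optimum, which is integral and has clusters $A_1,\dots,A_k$.

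Throughout, $m\to\infty$, and $n$, $k\ge2$ and the centers may depend on $m$, subject to $\log k=o(m)$. There is no upper bound on $n$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $m\to\infty$.

\subsection{Prior work}
Nellore and Ward \cite{NW} introduced the ball model and proved recovery at $\Delta\ge3.75$ for the version of \eqref{LP} with squared distances, under a condition on the radial law. Awasthi et al.\ state recovery at $\Delta>2+\epsilon$ for large $n$, both for the uniform law \cite[Theorem 1]{ABCKVW} and for general rotationally symmetric laws \cite[Theorem 7]{ABCKVW}. Del Pia and Ma \cite{DM} gave a planar counterexample to the general statement. They proved recovery for $\Delta>3.29$, for $\Delta>2+O(\sqrt{k\log m/m})$, and for $\Delta>2$ when the density decreases radially. These are the best guarantees for \eqref{LP} that we know of. The paper \cite{ABCKVW} asks how large $n$ must be, and both \cite{ABCKVW} and \cite{DM} ask what happens when the balls overlap.

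For $k$-means, recovery is known for an SDP at $\Delta>2+k^2/m$ \cite{IMPV} and $\Delta>2+O(\sqrt{k/m})$ \cite{LLLSW}, and for an LP with $k=2$ at $\Delta>1+\sqrt3$ \cite{DK}. Fei and Chen \cite{FC} showed that high dimension permits recovery with overlap: for fixed $k$, their SDP is exact at separation of order $\sqrt{\log n/m}$. That result concerns a different objective, whose centers need not be data points.

\subsection{Our contribution}
Put
\[
\rho=n^{-1/m},\qquad \Dex=\Big(2(1-\rho^2)+2\sqrt{1-\rho^4}\Big)^{1/2}<2 .
\]

\begin{theorem}\label{thm:exact}
For each $\epsilon\in(0,1)$ there is $K$ such that the following hold whenever $n\ge(mk)^K$.
\begin{enumerate}
\item[(i)] If $\Delta\ge(1+\epsilon)\Dex$, then w.h.p.\ the $k$-median LP achieves exact recovery.
\item[(ii)] If $\Delta\le(1-\epsilon)\Dex$, then w.h.p.\ the planted clustering is optimal neither for the LP nor for the $k$-median problem.
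\end{enumerate}
\end{theorem}

If $\log n=o(m)$ then $\Dex\sim2(\log n/m)^{1/4}\to0$. If $n=2^m$ then $\Dex\approx1.85$. The value $2$ of \cite{ABCKVW} is the limit as $(\log n)/m\to\infty$.

Integrality persists below $\Dex$. Define
\[
\Theta(\Delta)=\frac{m\Delta^4}{\Delta^2+4\rho^2},\qquad
\lambda=\log\frac{m^2}{1+m\rho^2}\in\big[\log(m/2),\,2\log m\big].
\]

\begin{theorem}\label{thm:int}
For each $\epsilon\in(0,1)$ there is $K$ such that, if $n\ge(mk)^{20}$ and $\Theta(\Delta)\ge(4+\epsilon)\lambda+K\log k$, then w.h.p.\ the $k$-median LP has a unique optimum, this optimum is integral, and it misassigns $o(n)$ points in total.
\end{theorem}

\begin{theorem}\label{thm:gap}
Fix $\epsilon\in(0,1)$. If $k=2$, $n\ge(2m)^{20}$ and $3\lambda\le\Theta(\Delta)\le(4-\epsilon)\lambda$, then w.h.p.\ no optimum of the $k$-median LP is integral.
\end{theorem}

The equation $\Theta(\Dint)=4\lambda$ gives $\Dint^2=\frac{2\lambda}{m}\big(1+\sqrt{1+4m\rho^2/\lambda}\big)$. So separation $(1+\epsilon)\Dint$ guarantees integrality for all $k=m^{o(1)}$, and separation $(1-\epsilon)\Dint$ does not, already for $k=2$. In the two extreme regimes,
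\[
\Dint\sim2(\log m/m)^{1/4}\ \text{ if }\log n=o(m),\qquad
\Dint\sim\sqrt{8\log m/m}\ \text{ if }n\ge m^{m/2}.
\]

\begin{remark}
Proposition \ref{prop:small} covers the samples that are too small for Theorem \ref{thm:exact}. Together they show that in high dimension $\Delta\ge2+\epsilon$ gives exact recovery for \emph{every} $n\ge3$. Our results concern the uniform law as $m\to\infty$; we claim nothing new in a fixed small dimension.
\end{remark}

The proofs use the dual certificate framework of \cite{NW,ABCKVW,DM}. The recovery theorems of \cite{ABCKVW,DM} take the dual variables constant on each cluster. Ours vary from point to point and depend on the sample size through $\rho$.

\subsection{Why these thresholds?}
Here is the informal picture. The data point $b_i$ nearest to $c_i$ is at distance about $\rho$ from it, in a random direction. Hence $|b_1-b_2|^2\approx\Delta^2+2\rho^2$, and the bisector of $b_1$ and $b_2$ is at distance about
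\[
\chi(\Delta)=\frac{\Delta^2}{2\sqrt{\Delta^2+2\rho^2}}
\]
from $c_1$. In a given direction the sample extends to about $\sqrt{1-\rho^2}$, and $\Dex$ is the solution of $\chi(\Dex)=\sqrt{1-\rho^2}$.

A fractional solution has an extra option. By spreading each center over many points, it can imitate an \emph{antipodal} pair $c_1+v$, $c_2-v$ with $|v|\approx\rho$, although the sample contains no such pair. Such a pair has squared distance about $\Delta^2+4\rho^2$, the denominator of $\Theta$.

\section{Integrality for the $k$-median LP with overlapping balls}\label{sec:int}
Let $\mu_i$ be the uniform law on $B(c_i,1)$, $\nu=\sum_i\mu_i$, and $\nu_n=\frac1n\sum_{x\in P}\delta_x$. Following \cite{ABCKVW}, we attach to a function $\alpha$ the contribution functions
\[
\Gamma_n^\alpha(z)=\int(\alpha(x)-|x-z|)_+\,d\nu_n(x),\qquad
\Gamma^\alpha(z)=\int(\alpha(x)-|x-z|)_+\,d\nu(x).
\]
The next lemma is a form of \cite[Theorem 1]{DM}; see also \cite{NW}.

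\begin{lemma}\label{lem:dual}
Let $b_1,\dots,b_k\in P$ be distinct, and let $d_1(x)$ and $d_2(x)$ be the smallest and second smallest of the distances $|x-b_i|$. Suppose that $d_1<d_2$ and $d_1\le\alpha\le d_2$ on $P$. Suppose also that for some $\omega$ we have $\Gamma_n^\alpha(b_i)=\omega$ for all $i$ and $\Gamma_n^\alpha(z)<\omega$ for all other $z\in P$. Then the unique optimum of \eqref{LP} assigns every point to its nearest $b_i$.
\end{lemma}
\begin{proof}
A feasible point satisfies $\sum_p|p-q|\pi_{pq}\ge\alpha(q)-\sum_p(\alpha(q)-|p-q|)_+\,y_p$ for each $q$. So its cost divided by $n$ is at least
\[
\int\alpha\,d\nu_n-\sum_py_p\Gamma_n^\alpha(p)\ \ge\ \int\alpha\,d\nu_n-\sum_i\Gamma_n^\alpha(b_i)=\int d_1\,d\nu_n .
\]
Equality forces $y$ to be the indicator of $\{b_1,\dots,b_k\}$, and then $d_1<d_2$ determines $\pi$.
\end{proof}
Almost surely no data point is equidistant from two others, so $d_1<d_2$ is automatic.

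\subsection{Notation and basic estimates}
Let $X$ be uniform on $B(0,1)$. Its first coordinate has density $\kappa_m(1-s^2)_+^{(m-1)/2}$, where $\kappa_m\asymp\sqrt m$. For $h\ge0$, $z\in\RR^m$ and $0<p<m$,
\begin{gather}
\frac{\kappa_m}{m+1}(1-h^2)_+^{(m+1)/2}=\EE[X_1;X_1>h]\le\PP(X_1>h)\le(1-h^2)_+^{m/2}\le e^{-mh^2/2},\label{cap}\\
\EE|X-z|^{-p}\le m/(m-p).\label{neg}
\end{gather}
Indeed, the cap lies in a ball of radius $\sqrt{1-h^2}$, and $\PP(|X-z|\le s)\le s^m$. Let $\varphi(t)=\EE|X-te_1|-\EE|X|$. Then $\varphi'(0)=0$ and $\varphi''(t)=\EE\big[(|X|^2-X_1^2)/|X-te_1|^3\big]$, so
\begin{equation}\label{phi}
ct\le\varphi'(t)\le Ct\qquad(0\le t\le3).
\end{equation}
Here and below $c,C$ are positive absolute constants. Given $\epsilon$, we fix a small $\delta>0$ and then a large $K$. Terms $o(\cdot)$ may depend on these choices, but they are uniform over indices and points. We always take $m$ large.

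For the rest of this section $\Delta$ is a \emph{lower bound} for the separation, whose true value we call $\Delta_0$. Write
\[
\ell=\log(mk),\quad \Theta=\Theta(\Delta),\quad D^2=\Delta^2+4\rho^2,\quad L=m\Delta^2,\quad R=\sqrt{1+\rho^2}.
\]
Lemmas \ref{lem:ref}--\ref{lem:leak} assume only that
\begin{equation}\label{standing}
n\ge(mk)^{20},\qquad 2.9\lambda+K\log k\le\Theta=o(m),
\end{equation}
so they also apply in Theorem \ref{thm:gap}. From $\Delta^2=D\sqrt{\Theta/m}\le D^2/2+\Theta/(2m)$ we get
\begin{equation}\label{basic}
\ell\le\Theta\le L=D\sqrt{m\Theta},\qquad
me^{-\lambda}=\rho^2+\frac1m\le D^2\le8\rho^2+\frac\Theta m,\qquad
\rho\sqrt{\ell/m}\le\Delta^2=o(1).
\end{equation}
Moreover $n^{-1/3}\le\rho^2(mk)^{-6}$. For a constant $t>0$,
\begin{equation}\label{Lbig}
\Theta\ge t\lambda\quad\text{implies}\quad L\ge(2t-o(1))\log m .
\end{equation}
To see this, note that $\lambda\sim2\log m$ if $m\rho^2\le\log^2m$, and that otherwise $L\ge2\sqrt\Theta\log m$. Since $k\le e^{L/K}$, it follows that
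\[
\theta:=k\exp\big(-(1-m^{-1/20})L/8\big)\le m^{-2/3}.
\]

\subsection{The centers}
Overlap moves the population medians slightly away from the $c_i$. We first correct for this.

\begin{lemma}\label{lem:ref}
There are deterministic points $a_i$ with $|a_i-c_i|\le C\theta$ and the following properties. Let $V_i$ be their Voronoi cells and $F_i(z)=\int_{V_i}|x-z|\,d\nu(x)$. Then
\[
F_i(a_i+v)=F_i(a_i)+\varphi(|v|)+r_i(v),\qquad r_i(0)=0,\quad|\nabla r_i(v)|\le C\theta|v|,
\]
and $B(a_i,\rho(mk)^{6/m})\subset B(c_i,1)$. If $k=2$ and $c_1=-c_2$, we may take $a_1=-a_2$ on the line through $c_1$ and $c_2$.
\end{lemma}

Put $\Delta_{ij}=|a_j-a_i|\ge(1-o(1))\Delta_0$, $e_{ij}=(a_j-a_i)/\Delta_{ij}$, and $\tau_i(z)=|z-a_i|^2-\rho^2$. Our candidate centers are the data points $b_i=a_i+v_i$ nearest to the $a_i$.

\subsection{The certificate}
Let $q_j(x)=|x-a_j|^2$, $W_+=(1-2\delta)\Delta^2/2$ and $W_-=W_+-\delta^2\Delta^2/2$. For $W\in[W_-,W_+]^k$ define $\beta\ge0$ by
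\[
\beta(x)^2=\rho^2+\min\Big\{q_i(x)+W_i,\ \min_{j\ne i}\frac{q_i(x)+q_j(x)}2\Big\}\qquad(x\in V_i).
\]
A typical candidate center near $a_j$ has squared distance about $q_j(x)+\rho^2$ from $x$. So $x$ is meant to contribute to the candidates of its own cell and to no others. The next definition measures the failure of this rule.

\begin{definition}[Leak]
Let $f_i(x,z)=(|x-z|-\beta(x))_+$ for $x\in V_i$, and $f_i(x,z)=(\beta(x)-|x-z|)_+$ otherwise. The \emph{leak} of $z$ is $\Lambda_i(z)=\int f_i(x,z)\,d\nu(x)$.
\end{definition}
Directly from the definition,
\begin{equation}\label{split}
\Gamma_n^\beta(z)=\int_{V_i}\beta\,d\nu_n-\int_{V_i}|x-z|\,d\nu_n+\int f_i(x,z)\,d\nu_n .
\end{equation}

\begin{definition}[Admissibility]
A point $z=a_i+v$ is \emph{$i$-admissible} if $|v|\ge\rho/2$, $|\tau_i(z)|\le\delta^2\Delta^2$, and $|\ip v{e_{ij}}|\le2\delta\Delta$ for all $j\ne i$.
\end{definition}

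\begin{lemma}\label{lem:sample}
W.h.p.\ the following hold for all $z\in P$ and all $i\ne j$.
\begin{enumerate}
\item[(a)] $\tau_i(z)\ge-C\rho^2\ell/m$, and $\sum_{l\in J}\tau_l(z)\ge(|J|-1)\Delta^2/2-o(\Delta^2)$ whenever $1\le|J|\le3/\delta$.
\item[(b)] If $\tau_i(z)\le\delta^2\Delta^2$, then $z$ is $i$-admissible.
\item[(c)] The $b_i$ are distinct, and
\[
|\tau_i(b_i)|\le C\rho^2\ell/m=o(\Delta^2),\qquad |\ip{v_i}{e_{ij}}|\le C\rho\sqrt{\ell/m},\qquad |\ip{v_i}{v_j}|\le C\rho^2\sqrt{\ell/m}.
\]
\item[(d)] If $z\ne b_i$, then $\tau_i(z)-\tau_i(b_i)\ge c\gamma|z-a_i|^2$, where $\gamma=1/(mk^3\ell^3)$.
\item[(e)] For all $W$ and all $w\in B(a_i,2)$, the $\nu_n$- and $\nu$-integrals of each of the functions $(\beta(x)-|x-w|)_+$, $f_i(x,w)$ and $1_{V_i}(x)|x-w|$ differ by at most $n^{-1/3}$.
\end{enumerate}
\end{lemma}

Two estimates on the certificate remain. The first is coarse and excludes points far from every $a_i$. The second is accurate enough to compare with the small gap in (d), and it produces the constant $4$ of Theorem \ref{thm:int}.

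\begin{lemma}\label{lem:coarse}
Let $z$ satisfy Lemma \ref{lem:sample}(a). Uniformly in $W$,
\[
2R\,\Gamma^\beta(z)\le\max\Big\{\max_j\,(W_j-\tau_j(z)),\ W_+-\delta\Delta^2\Big\}+o(\Delta^2).
\]
If $\tau_i(z)=o(\Delta^2)$, then $2R\,\Gamma^\beta(z)=W_i+o(\Delta^2)$.
\end{lemma}

\begin{lemma}\label{lem:leak}
If $z$ is $i$-admissible, then for all $W$,
\[
\Lambda_i(z)\le\zeta|z-a_i|^2,\qquad\text{where}\quad\zeta=\frac{k^2}m\exp\Big(\frac\lambda2-(1-C\delta)\frac\Theta8\Big).
\]
\end{lemma}

Lemmas \ref{lem:ref} and \ref{lem:sample} are proved in Appendix \ref{app:A}, and Lemmas \ref{lem:coarse} and \ref{lem:leak} in Appendix \ref{app:B}.

\begin{proof}[Proof of Theorem \ref{thm:int}]
Choose $\Delta\le\Delta_0$ with $\Theta=(4+\epsilon)\lambda+K\log k$, so that \eqref{standing} holds. We have $\lambda/2\le\Theta/(8+2\epsilon)$, and \eqref{Lbig} gives $\log m\le L/(8+2\epsilon-o(1))$. Since $\frac18-\frac1{8+2\epsilon}\ge\frac\epsilon{40}$, our choice of $\delta$ and $K$ gives
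\begin{equation}\label{small}
k(\zeta+\theta)\le e^{-\epsilon\Theta/60}/m=o(\gamma),\qquad kn^{-1/3}=o(\gamma\rho^2),\qquad\gamma\rho^2=o(\Delta^2).
\end{equation}
We work on the event of Lemma \ref{lem:sample}.

\emph{Step 1: feasibility.} Let $\alpha(x)$ be the point of $[d_1(x),d_2(x)]$ nearest to $\beta(x)$. Take $x\in V_i$. If $\beta<d_1$, then $\alpha-\beta\le f_i(x,b_i)$. If $\beta>d_2$, then some $j\ne i$ has $|x-b_j|\le d_2$, and $\beta-\alpha\le f_j(x,b_j)$. By Lemma \ref{lem:leak}, (e) and \eqref{small},
\begin{equation}\label{clip}
\sup_z|\Gamma_n^\alpha(z)-\Gamma_n^\beta(z)|\le\sum_j\int f_j(x,b_j)\,d\nu_n=o(\gamma\rho^2).
\end{equation}

\emph{Step 2: equal contributions.} Let $\omega=(W_-+W_+)/(4R)$. By Lemma \ref{lem:coarse}, (e) and \eqref{clip}, $\Gamma_n^\alpha(b_i)=W_i/(2R)+o(\Delta^2)$. So $\Gamma_n^\alpha(b_i)-\omega$ is a continuous function of $W$ that is negative on the face $W_i=W_-$ and positive on the face $W_i=W_+$. The Poincar\'e--Miranda theorem \cite{Ku} says that $k$ such functions have a common zero in the cube. Fix such a $W$.

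\emph{Step 3: other points receive less.} Let $z\in P$ differ from all the $b_j$. If $\tau_j(z)>\delta^2\Delta^2$ for every $j$, Lemma \ref{lem:coarse} gives
\[
2R\,\Gamma_n^\alpha(z)\le W_+-\delta^2\Delta^2+o(\Delta^2)<2R\omega .
\]
Otherwise $z$ is $i$-admissible for some $i$. Put $t=|z-a_i|\ge\rho/2$. By \eqref{split}, \eqref{clip}, (e) and Lemmas \ref{lem:ref} and \ref{lem:leak},
\[
\omega-\Gamma_n^\alpha(z)\ge F_i(z)-F_i(b_i)-\Lambda_i(z)-o(\gamma\rho^2)\ge\varphi(t)-\varphi(|v_i|)-(C\theta+\zeta)t^2-o(\gamma\rho^2).
\]
By \eqref{phi}, (d) and \eqref{small}, this is at least $(c-o(1))\gamma t^2>0$. Lemma \ref{lem:dual} now gives uniqueness and integrality.

\emph{Step 4: the labels.} By (c) and \eqref{basic}, for $i\neq j$,
\[
|b_j-a_i|^2=\rho^2+(1+o(1))\Delta_{ij}^2,\qquad|b_j-b_i|^2=(1+o(1))(\Delta_{ij}^2+2\rho^2).
\]
So the half-space of points closer to $b_j$ than to $b_i$ is at distance $(1+o(1))\chi(\Delta_{ij})\ge c\sqrt{\Theta/m}$ from $a_i$. Since $\theta=o(m^{-1/2})$, its distance from $c_i$ is at least a deterministic number $h=(1-o(1))\chi(\Delta_0)$. Likewise, since $\theta\rho=o(\Delta^2)$,
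\begin{equation}\label{outside}
|b_j-c_i|^2\ge\rho^2+(1-o(1))\Delta_0^2 .
\end{equation}
For $x\in A_i$, let $b_j'$ be the point of $P\setminus\{x\}$ nearest to $a_j$. The $b_j'$ are independent of $x$, and they equal the $b_j$ unless $x$ is a center. Call $x$ \emph{bad} if, for some $j\neq i$, it lies in the half-space of points closer to $b_j'$ than to $b_i'$, and this half-space is at distance at least $h$ from $c_i$. On our event every misassigned point is a center or is bad. By \eqref{cap},
\begin{equation}\label{bad}
\EE\,\#\{\text{bad points}\}\le k^2n\,(1-h^2)_+^{m/2}.
\end{equation}
As $h^2\ge(1-o(1))\Theta/(4m)$, the right side is $o(n)$. Markov's inequality and $k=o(n)$ finish the proof.
\end{proof}

\section{Exact recovery for the $k$-median LP}\label{sec:exact}
Here $\Delta$ is again the true separation. The function $\chi(t)/t$ is increasing, and $\chi(\Dex)^2=1-\rho^2$. If $n\ge(mk)^K$, then for large $m$
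\begin{equation}\label{reach}
m(1-\rho^2)\ge\min\{\log n,\ m/2\}\ge K\ell .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
We have $\Theta(\Delta)\ge2m\chi(\Delta)^2\ge2K\ell$. So for large $K$, Theorem \ref{thm:int} and its proof apply. In \eqref{bad} we have $h^2\ge(1+\epsilon)(1-\rho^2)$, and hence $1-h^2\le\rho^2\big(1-\epsilon(1-\rho^2)\big)$. Since $n\rho^m=1$, the expected number of bad points is at most $k^2e^{-\epsilon K\ell/2}=o(1)$.

It remains to check the centers. As $\Dex^2\ge4(1-\rho^2)$, \eqref{outside} gives $|b_j-c_i|>1$ for all $i\ne j$. Therefore $b_j\in A_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
Say $c_2-c_1=\Delta e$ with $|e|=1$. Let $z_i=c_i+u_i$ be the medoid of $A_i$, that is, the minimizer of $\sum_{x\in A_i}|x-z|$ over $z\in A_i$. It is almost surely unique when $n\ge3$ \cite[Lemma 1]{DM}. If the planted clustering were optimal, its centers would be the medoids, and no point of $A_1$ would be closer to $z_2$ than to $z_1$. We find such a point.

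W.h.p.\ $A_i$ has a point within $\rho m^{1/m}$ of $c_i$ and none within $\rho m^{-1/m}$, for $i=1,2$. The net argument for Lemma \ref{lem:sample}(e) shows that w.h.p.
\[
\Big|\frac1n\sum_{x\in A_i}|x-z|-\EE|X|-\varphi(|z-c_i|)\Big|\le n^{-1/3}\le\rho^2m^{-6}\qquad\text{for all }z\in B(c_i,1).
\]
By \eqref{phi}, it follows that $\rho m^{-1/m}\le|u_i|\le s:=\rho m^{2/m}$. The directions of $u_1$ and $u_2$ are uniform and independent. So with $\eta=\sqrt{\ell/m}$, w.h.p.\ $|\ip{u_i}e|\le C\rho\eta$ and $|\ip{u_1}{u_2}|\le C\rho^2\eta$. The signed distance from $c_1$ to the bisector of $z_1,z_2$ is then
\[
\frac{|z_2-c_1|^2-|u_1|^2}{2|z_2-z_1|}=\frac{\Delta^2+O(\Delta\rho\eta+\rho^2\eta^2)}{2(1+O(\eta))\sqrt{\Delta^2+2\rho^2}}\le\chi(\Delta)+C\eta\le\Big(1-\frac\epsilon2\Big)\sqrt{1-\rho^2}=:h,
\]
by \eqref{reach} with $K$ large. Now $1-h^2\ge\rho^2+\frac\epsilon2(1-\rho^2)$, which is at least $\epsilon/2$ and at least $\rho^2\big(1+\frac\epsilon2(1-\rho^2)\big)$. By \eqref{cap} and \eqref{reach},
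\[
n\,\PP(X_1>h)\ge c\sqrt{\epsilon/m}\;e^{\epsilon K\ell/8}\ge m^3 .
\]

Condition on $A_2$ and on $A_1\cap B(c_1,s)$, which w.h.p.\ has at most $2m^2$ points. This leaves at most $2m^2$ possibilities for the bisector. The other points of $A_1$ are independent and uniform on $B(c_1,1)\setminus B(c_1,s)$. Each lies beyond a given hyperplane at signed distance at most $h$ with probability at least $(m^3-m^2)/n$. So, except with probability $2m^2e^{-m^3/4}$, every possible bisector at signed distance at most $h$ has a point of $A_1$ beyond it.
\end{proof}

For smaller samples, the constant dual variables of \cite{ABCKVW} suffice.

\begin{proposition}\label{prop:small}
For each $K$ there is $C_K$ such that, if $3\le n\le(mk)^K$ and $\Delta\ge C_K(\ell/m)^{1/4}$, then exact recovery holds w.h.p.
\end{proposition}
\begin{proof}
Let $\eta$ be a large multiple of $\sqrt{\ell/m}$, depending on $K$, and assume $\Delta^2\ge100\eta$. By a union bound, w.h.p.\ the centered points have squared norms at least $1-\eta$, and their inner products with each other and with the unit vectors between centers are at most $\eta$ in absolute value. Then distances within a cluster lie in $[\sqrt2-2\eta,\sqrt2+2\eta]$, and distances between clusters exceed $\sqrt2+10\eta$. Let $z_i$ be the medoid of $A_i$, and set
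\[
\alpha=\frac1n\Big(\sqrt2+\sum_{x\in A_i}|x-z_i|\Big)+5\eta\in[\sqrt2+3\eta,\sqrt2+7\eta]\qquad\text{on }A_i .
\]
Then $d_1\le\alpha\le d_2$, and $\Gamma_n^\alpha(z)=\alpha-\frac1n\sum_{x\in A_i}|x-z|$ for $z\in A_i$. Lemma \ref{lem:dual} applies with $\omega=\sqrt2/n+5\eta$.
\end{proof}

\section{An integrality gap below the threshold}\label{sec:gap}
We now prove Theorem \ref{thm:gap}. The idea is to compare what two solutions save near the boundary between the cells. The best integral centers have nearly orthogonal displacements from $a_1,a_2$, whose difference has length about $\sqrt2\rho$. A fractional solution achieves the saving of a difference of length $2\rho$.

Take $c_2=-c_1=\frac\Delta2e_1$ and the symmetric $a_i$ of Lemma \ref{lem:ref}, so that $V_1=\{x_1\le0\}$. Condition \eqref{standing} holds and $\Theta\asymp\log m$. For small $\delta$ we have $\zeta\le m^{-2/3}$. From \eqref{basic}, $\rho\le\sqrt m\,\Delta^2$ and hence $\rho\le m^{1/4}\Delta$. Put $\xi=e^{-\Theta/8}/L$. Since $\Theta\le L\le m^{1+o(1)}e^{-\lambda/2}$,
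\begin{equation}\label{xi}
\xi\ge m^{-1+\epsilon/9},\qquad e^{-(1-o(1))L/8}\le m^{o(1)}\xi .
\end{equation}
Call a quantity \emph{negligible} if it is $O(\rho^2\xi m^{-\epsilon/20})$. By \eqref{xi}, each of $\rho^2\ell/m$, $n^{-1/3}$ and $\theta\rho^2m^{-0.3}$ is negligible.

\subsection{The saving at the boundary}
For a pair $(z_1,z_2)$, consider the affine function $T(x)=\frac12(|x-z_1|^2-|x-z_2|^2)$. The population cost $\Phi(z_1,z_2)=\int\min_i|x-z_i|\,d\nu$ equals $F_1(z_1)+F_2(z_2)-G(z_1,z_2)$, where
\begin{equation}\label{G}
G(z_1,z_2)=\int_{\{x_1T(x)<0\}}\frac{2|T(x)|}{|x-z_1|+|x-z_2|}\,d\nu(x).
\end{equation}
Let $\Phi_n$ be the same cost under $\nu_n$. By the net argument for Lemma \ref{lem:sample}(e), w.h.p.\ $|\Phi_n-\Phi|\le n^{-1/3}$ on $B(0,2)^2$.

The functional $M(T)=\int(-\operatorname{sgn}(x_1)T(x))_+\,d\nu$ is convex and positively homogeneous in $T$. Let $g(r)=M(\Delta x_1+rx_2)$. Using symmetry, and then differentiating with the help of \eqref{cap},
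\[
g(r)=\EE\Big|\frac{\Delta^2}2+\sqrt{\Delta^2+r^2}\,X_1\Big|-\EE\Big|\frac{\Delta^2}2+\Delta X_1\Big|
=\frac{2\kappa_m}{m+1}\int_\Delta^{\sqrt{\Delta^2+r^2}}\Big(1-\frac{\Delta^4}{4s^2}\Big)^{\frac{m+1}2}ds .
\]
Put $r_0=(2-m^{-0.01})\rho$ and $g_0=\rho\,g(r_0)/r_0$. For $r=r_0$, the range $s^2\ge\Delta^2+(1-1/\Theta)r_0^2$ has length at least $r_0^2/(2\Theta D)$, and there the integrand is $e^{-(1+o(1))\Theta/8}$. Hence $g_0\ge\rho^2\xi m^{-o(1)}$, and negligible quantities are $o(g_0)$.

Since $g$ is convex and $g(0)=0$, the ratio $g(r)/r$ is nondecreasing. So for $t>0$ and $w\perp e_1$,
\begin{equation}\label{compare}
M(tx_1+\ip wx)=\frac t\Delta\,g\Big(\frac{\Delta|w|}t\Big)\quad
\begin{cases}\le|w|g_0/\rho&\text{if }\Delta|w|/t\le r_0,\\ \ge|w|g_0/\rho&\text{if }\Delta|w|/t\ge r_0.\end{cases}
\end{equation}

Call $u$ \emph{typical} if $|u|^2=\rho^2(1+O(m^{-2/3}))$ and $|\ip u{e_1}|\le\rho m^{-0.3}$. Let $z_i=a_i+u_i$ with $u_1,u_2$ typical, and let $w$ be the projection of $u_2-u_1$ onto $e_1^\perp$. Expanding $T$ and using $\rho\le m^{1/4}\Delta$ gives
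\begin{equation}\label{T}
T(x)=tx_1+\ip wx-t_0,\qquad t=\Delta(1+O(m^{-0.05})),\qquad t_0=\tfrac12(|z_2|^2-|z_1|^2)=O(\Delta\rho m^{-0.3}).
\end{equation}
By symmetry, for $u\perp e_1$ we have $F_i(a_i+u)=\psi(|u|)$, where $\psi$ does not depend on $i$. Lemma \ref{lem:ref} and \eqref{phi} give $0\le\psi'(s)\le Cs$ on $[0,3]$. Rotating a typical $u$ into $e_1^\perp$ moves it by $O(\rho m^{-0.3})$, so the bound on $\nabla r_i$ gives
\begin{equation}\label{psi}
F_i(a_i+u)=\psi(|u|)+O(\theta\rho^2m^{-0.3})\qquad\text{for typical }u.
\end{equation}

\subsection{The integral optimum}
\begin{lemma}\label{lem:IP}
W.h.p.\ $\min_{P\times P}\Phi_n\ge2\psi(\rho)-1.7\,g_0/R$.
\end{lemma}
\begin{proof}
Let $(z_1,z_2)$ be a minimizer. For every $W$ we have $\Phi_n(z_1,z_2)\ge\int\beta\,d\nu_n-\sum_i\Gamma_n^\beta(z_i)$. By \eqref{split} and Lemma \ref{lem:leak}, $\Phi_n(b_1,b_2)\le\int\beta\,d\nu_n-\sum_i\Gamma_n^\beta(b_i)+o(\Delta^2)$. So Lemma \ref{lem:coarse} yields
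\[
2R\big(\Gamma^\beta(z_1)+\Gamma^\beta(z_2)\big)\ge W_1+W_2-o(\Delta^2).
\]
Take $W=(W_+,W_-)$. If both points had $\tau_1>\delta^2\Delta^2$, Lemma \ref{lem:coarse} would bound the left side by $2W_-+o(\Delta^2)$, a contradiction. The same holds for $\tau_2$. By Lemma \ref{lem:sample}(a,b), we can therefore relabel so that $z_i=a_i+u_i$ is $i$-admissible.

The integrand in \eqref{G} is at most $f_1(x,z_1)+f_2(x,z_2)$, so $G(z_1,z_2)\le\zeta(|u_1|^2+|u_2|^2)$. Comparing with $(b_1,b_2)$ again, now through Lemma \ref{lem:ref}, gives
\[
\sum_i\big(\varphi(|u_i|)-\varphi(|v_i|)\big)\le Cm^{-2/3}\sum_i|u_i|^2 .
\]
As $|u_i|\ge|v_i|$, this forces $|u_i|^2=\rho^2(1+O(m^{-2/3}))$. A ball of that radius has $e^{O(m^{1/3})}$ times the volume of $B(0,\rho)$, whereas $\PP(|X_1|>m^{-0.3}/2)\le2e^{-m^{0.4}/8}$. The counting bound \eqref{count} of Appendix \ref{app:A} then shows that w.h.p.\ $u_1,u_2$ are typical and $|\ip{u_1}{u_2}|\le\rho^2m^{-0.3}$. Thus \eqref{T} holds with $|w|=(\sqrt2+o(1))\rho$.

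By subadditivity, $M(T)\le M(0.9tx_1+\ip wx)+M(0.1tx_1-t_0)$. Since $\sqrt2/0.9<2$, \eqref{compare} bounds the first term by $(\sqrt2+o(1))g_0$. The second integrand is at most $|t_0|$ and is supported on $|x_1|\le10|t_0|/t=o(\Delta)$. There the density of $x_1$ is at most $C\sqrt m\,e^{-(1-o(1))L/8}$. By \eqref{xi} and \eqref{T}, the second term is at most $\rho^2\xi m^{-0.1+o(1)}$, which is negligible.

It remains to bound the denominator in \eqref{G}. Let a prime denote projection onto $e_1^\perp$. If $x$ is in the support of $\nu$ and $|x-z_i|\le0.9R$, then
\[
|x'-0.1z_i'|^2=0.9|x'|^2+0.1|x'-z_i'|^2-0.09|z_i'|^2\le0.99 .
\]
On the domain of \eqref{G} we have $|x_1|\le C\rho/\Delta$, and the integrand is at most $|u_1|+|u_2|\le3\rho$. So such points contribute at most $C\rho^2(\sqrt m/\Delta)\,0.99^{(m-1)/2}$, which is negligible. Elsewhere the denominator is at least $1.8R$. Hence $G(z_1,z_2)\le(\sqrt2+o(1))g_0/(0.9R)\le1.6\,g_0/R$. Finally, \eqref{psi} and Lemma \ref{lem:sample}(a) give $F_i(z_i)\ge\psi(\rho)-o(g_0)$.
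\end{proof}

\subsection{A cheaper fractional solution}
\begin{lemma}\label{lem:frac}
W.h.p.\ the value of \eqref{LP} divided by $n$ is at most $2\psi(\rho)-1.9\,g_0/R$.
\end{lemma}
\begin{proof}
Let $\bar\rho=\rho m^{6/m}$. W.h.p.\ $A_i\cap B(a_i,\bar\rho)$ has between $m^6/2$ and $2m^6$ points, all with typical displacement from $a_i$. Let $y^i$ be the uniform probability measure on these points, and $\bar y^i$ the uniform law on $B(a_i,\bar\rho)$. Given their number, the points are independent with law $\bar y^i$. Balls have VC dimension $m+1$, so by \cite{VC} the empirical measure of $N\ge m$ independent points w.h.p.\ has error $O(\sqrt{m\log N/N})$ on all balls simultaneously. Thus $y^i$ and $\bar y^i$ differ by at most $m^{-2}$ on every ball.

Take $y=y^1+y^2$ in \eqref{LP}, and assign each $x$ to its nearest unit of mass. Write $U_i(s)=y^i(B(x,s))$. The cost of $x\in V_1$ is
\[
\int_0^\infty(1-U_1-U_2)_+\,ds=\int|x-p|\,dy^1(p)-\Omega(x),\qquad\Omega(x)=\int_0^\infty\min\{1-U_1,U_2\}\,ds,
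\]
and symmetrically on $V_2$. By Lemma \ref{lem:sample}(e) and \eqref{psi}, the first terms integrate against $\nu_n$ to at most $2\psi(\rho)+o(g_0)$.

Define $\bar\Omega$ in the same way from $\bar y^1,\bar y^2$. For $x\in V_1$, both integrands vanish unless $|x-a_2|-\bar\rho\le s\le|x-a_1|+\bar\rho$. This interval has length at most $2\bar\rho$. On the support of $\nu$ it is empty outside the slab $|x_1|\le C\rho/\Delta$, which has $\nu$-measure at most $C\rho m$. The same holds on $V_2$. So $|\Omega-\bar\Omega|$ is at most $C\rho m^{-2}$ on the slab and is zero elsewhere. The slab and $\bar\Omega$ are deterministic, so Hoeffding's inequality gives w.h.p.
\[
\int\Omega\,d\nu_n\ge\int\bar\Omega\,d\nu-C\rho^2/m-Cn^{-1/3}.
\]

Let $u$ be uniform on $B(0,\bar\rho)$. Then $z_1=a_1+u$ and $z_2=a_2-u=-z_1$ have laws $\bar y^1$ and $\bar y^2$. For $x\in V_1$,
\[
\bar\Omega(x)\ge\int_0^\infty\PP\big(|x-z_2|\le s<|x-z_1|\big)\,ds=\EE\big(|x-z_1|-|x-z_2|\big)_+,
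\]
and symmetrically on $V_2$. Hence $\int\bar\Omega\,d\nu\ge\EE\,G(z_1,z_2)$. With probability $1-o(1)$ the vector $u$ is typical. Then \eqref{T} holds with $t_0=0$ and $|w|=2\rho(1+O(m^{-0.6}))$, so \eqref{compare} gives $M(T)\ge(2-o(1))g_0$. Also $|x-z_1|+|x-z_2|\le2\sqrt{|x|^2+|z_1|^2}\le(2+o(1))R$ on the support of $\nu$. Since $G\ge0$ always, $\EE\,G\ge(2-o(1))g_0/R$.
\end{proof}

By Lemmas \ref{lem:IP} and \ref{lem:frac}, the value of the LP is w.h.p.\ strictly below that of every integral solution. This proves Theorem \ref{thm:gap}.

\section{Conclusions and future work}
In high dimension the $k$-median LP has two thresholds, and both depend on the sample size only through $n^{-1/m}$. Above $\Dex$ it recovers the planted clusters. For $k=m^{o(1)}$ and separations between $\Dint$ and $\Dex$, it still solves the $k$-median problem exactly, so its few errors are due to the objective itself. Just below $\Dint$ the relaxation can fail.

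We have not optimized the exponent in the lower bound on $n$ or the coefficient of $\log k$ in Theorem \ref{thm:int}. Theorem \ref{thm:gap} treats two balls in a window below $\Dint$, and we do not know whether the optimum stays fractional all the way to $\Delta=0$. It would also be interesting to find the two thresholds for other radial laws.

\begin{thebibliography}{9}
\bibitem{ABCKVW} P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: integrality of clustering formulations. ITCS 2015. arXiv:1408.4045.
\bibitem{DK} A. De Rosa and A. Khajavirad. The ratio-cut polytope and K-means clustering. arXiv:2006.15225.
\bibitem{DM} A. Del Pia and M. Ma. $k$-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547.
\bibitem{FC} Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. COLT 2018. arXiv:1803.06510.
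\bibitem{IMPV} T. Iguchi, D. G. Mixon, J. Peterson and S. Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.
\bibitem{Ku} W. Kulpa. The Poincar\'e--Miranda theorem. Amer. Math. Monthly 104 (1997), 545--550.
\bibitem{LLLSW} X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008.
\bibitem{NW} A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. arXiv:1309.3256.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16 (1971), 264--280.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas \ref{lem:ref} and \ref{lem:sample}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
Put $\eta=m^{-3/5}\le m^{-1/10}\Delta$. Let $(a_i)$ minimize $\int\min_i|x-a_i|\,d\nu$ over $\prod_iB(c_i,\eta)$. The objective at any $(a_i')$ is at most $\sum_iF_i(a_i')$, with equality at $(a_i)$. So $a_i$ minimizes $F_i$ on $B(c_i,\eta)$. In the symmetric case with $k=2$, we instead start from the two half-spaces $V_i$ and let $a_i$ minimize the strictly convex function $F_i$ on $B(c_i,\eta)$. By uniqueness these points lie on the axis and are opposite, so the $V_i$ are their Voronoi cells.

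For $i\ne j$, \eqref{cap} gives $\mu_j(V_i)\le\exp(-m(\Delta/2-2\eta)^2/2)$. Let $\sigma_i=\nu|_{V_i}-\mu_i$. H\"older's inequality and \eqref{neg} with $p=m/2$ show that
\[
\int\big(1+|x-z|^{-1}\big)\,d|\sigma_i|(x)\le C\theta\qquad\text{for all }z.
\]
With $F(z)=\EE|X-z|$, we have $F_i(z)=F(z-c_i)+\int|x-z|\,d\sigma_i$. So $F_i(a_i)\le F_i(c_i)$ implies $\varphi(|a_i-c_i|)\le C\theta|a_i-c_i|$. By \eqref{phi}, $|a_i-c_i|\le C\theta<\eta$. The minimum is therefore interior, and $\nabla r_i(0)=\nabla F_i(a_i)=0$. The third derivatives of $F$ have operator norm at most $C\,\EE|X-z|^{-2}\le C$. Hence
\[
\|\nabla^2r_i(v)\|\le\|\nabla^2F(v+a_i-c_i)-\nabla^2F(v)\|+\int|x-a_i-v|^{-1}d|\sigma_i|\le C\theta,
\]
which gives the gradient bound.

The inclusion of balls is clear if $\rho\le1/2$. Otherwise $L\ge\sqrt m$ by \eqref{basic}, so $\theta\le e^{-\sqrt m/10}$, while $\rho(mk)^{6/m}\le(mk)^{-14/m}\le1-1/m$.
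\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Each data point has density at most $1/\operatorname{vol}B(0,1)$. So for every measurable set $S$,
\begin{equation}\label{count}
\EE|P\cap S|\le k\operatorname{vol}(S)/\operatorname{vol}B(0,\rho).
\end{equation}
By independence, the corresponding product bound holds for ordered pairs of distinct points.

(a), (b). A fixed ball of radius $\rho(mk)^{-t/m}$ meets $P$ with probability at most $k(mk)^{-t}$. Taking $t=3$ at the points $a_i$ proves the first claim of (a). Next take $t=3/\delta+4$, and let $p$ range over the points $a_i\pm\delta\Delta e_{ij}$ and the centroids $a_J$ of sets of at most $3/\delta$ of the $a_l$. W.h.p.\ all these $p$ and all $z\in P$ satisfy
\[
|z-p|^2\ge\rho^2-2t\rho^2\ell/m=\rho^2-o(\Delta^2).
\]
The rest of (a) follows from the identity
\[
\sum_{l\in J}|z-a_l|^2=|J|\,|z-a_J|^2+\frac1{|J|}\sum_{\{l,l'\}\subset J}\Delta_{ll'}^2 .
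\]
The choice $p=a_i\pm\delta\Delta e_{ij}$ gives $2\delta\Delta|\ip{z-a_i}{e_{ij}}|\le\tau_i(z)+2\delta^2\Delta^2$. With (a), this proves (b).

(c) Let $s=\rho(mk)^{1/m}$. The ball $B(a_i,s)$ lies in $B(c_i,1)$, so it misses $A_i$ with probability at most $e^{-mk}$. This bounds $\tau_i(b_i)$, and then (a) with $|J|=2$ shows that the $b_i$ are distinct. Put $\eta=4\sqrt{\ell/m}$, so that $\PP(|X_1|>\eta)\le2(mk)^{-8}$. By \eqref{count}, the expected number of $z\in P\cap B(a_i,s)$ with $|\ip{z-a_i}{e_{ij}}|>s\eta$ is at most $2k(mk)^{-7}$. The expected number of distinct data points $z\in B(a_i,s)$, $z'\in B(a_j,s)$ with $|\ip{z-a_i}{z'-a_j}|>s^2\eta$ is at most $2k^2(mk)^{-6}$. Now sum over $i$ and $j$.

(d) Let $U(z)=n|z-a_i|^m$. For each data point, $U$ has density at most $1/n$. As in (c), $\PP(U(b_i)>2\ell)\le(mk)^{-2}$. Put $t=1/(k^3\ell^2)$. The expected number of pairs of distinct data points with $U(z)\le2\ell$ and $0\le U(z')-U(z)\le t$ is at most $2k^2\ell t$. Its sum over $i$ is $2/\ell=o(1)$. So w.h.p., for all $i$ and all $z\ne b_i$,
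\[
|b_i-a_i|^2/|z-a_i|^2\le\big(1+t/(2\ell)\big)^{-2/m}\le1-c\gamma .
\]

(e) If $x\in V_i$ lies in the support of $\nu$, then $|x-a_i|\le1+C\theta$. So on this support the functions in question are bounded by $C$. They are $1$-Lipschitz in $w$, and in $(\sqrt{W_l})_l$ for the maximum norm. For each $i$, take a $1/n$-net of these parameters with at most $(Cn)^{m+k}$ elements. At one element, Hoeffding's inequality bounds the probability of a deviation above $n^{-1/3}/2$ by $2\exp(-cn^{1/3}/k)$. Since $n\ge(mk)^{20}$, a union bound finishes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{lem:coarse} and \ref{lem:leak}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
Write $\tau_j=\tau_j(z)$ and $J=\{j:\tau_j<(1-\delta)\Delta^2/2\}$. Then $|J|\le2/\delta$, because a subset of $J$ of size $\lfloor2/\delta\rfloor+1$ would violate (a). We claim that
\begin{equation}\label{first}
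2R\,\Gamma^\beta(z)=\sum_j(W_j-\tau_j)_++o(\Delta^2).
\end{equation}
This implies the lemma. If $r\ge2$ terms of the sum are positive, their indices lie in $J$, and (a) bounds the sum by $rW_+-(r-1)\Delta^2/2+o(\Delta^2)\le W_+-\delta\Delta^2+o(\Delta^2)$. If at most one term is positive, the upper bound is immediate. If $\tau_i=o(\Delta^2)$, then (a) gives $\tau_j>W_+$ for all $j\ne i$.

To prove \eqref{first}, we integrate against each $\mu_j$ separately. Let $\beta_j=(\rho^2+q_j+W_j)^{1/2}$, and note that $\beta\le\beta_j$ everywhere. Put $t=|z-a_j|$ and $Y=2\ip{x-a_j}{z-a_j}$. Then
\begin{equation}\label{ratio}
\beta_j-|x-z|=\frac{W_j-\tau_j+Y}{\beta_j+|x-z|},\qquad\mu_j(|Y|>s)\le Ce^{-cms^2/t^2},
\end{equation}
where the tail bound follows from \eqref{cap} and $\theta\le m^{-1/2}$. The denominator is at least $|x-a_j|$, so its reciprocal is bounded in $L^8(\mu_j)$ by \eqref{neg}.

Suppose $j\notin J$, and let $u=\tau_j/\Delta^2\ge1/3$. Then $\tau_j-W_j\ge\delta\tau_j$ and $t^2\le uD^2$. Integrating the tail bound gives
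\[
\int(W_j-\tau_j+Y)_+^2\,d\mu_j\le C\Delta^4\,\frac u\Theta\,e^{-c\delta^2u\Theta}.
\]
By Cauchy--Schwarz, these $j$ together contribute at most $Ck\Delta^2e^{-c\delta^2\Theta}$. This is $o(\Delta^2)$ for large $K$.

Suppose $j\in J$. Then $|\tau_j|\le\Delta^2$ and $t\le D$, so $\|Y\|_{L^4}\le CD/\sqrt m=o(\Delta^2)$. The reciprocal of the denominator in \eqref{ratio} differs from $1/(2R)$ by $o(1)$ in probability, and hence in $L^4$. So
\[
(\beta_j-|x-z|)_+=\frac{(W_j-\tau_j)_+}{2R}+o(\Delta^2)\qquad\text{in }L^2(\mu_j).
\]
Finally, $\beta=\beta_j$ unless $(q_l-q_j)/2<W_j$ for some $l\ne j$. That inequality forces $\ip{x-c_j}{e_{jl}}\ge(\delta-o(1))\Delta$. So the exceptional set has $\mu_j$-measure at most $ke^{-c\delta^2L}=o(1)$, and by Cauchy--Schwarz it changes the integral by $o(\Delta^2)$. Summing over the boundedly many $j\in J$ proves \eqref{first}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:leak}]
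Write $z=a_i+v$ and $\tau=\tau_i(z)$. Admissibility gives
\[
|\tau|\le\min\{\delta^2\Delta^2,\,3|v|^2\}\le C\Delta\min\{\Delta,|v|\}.
\]
Consider the affine functions
\[
Z(x)=|x-z|^2-q_i(x)-\rho^2=\tau-2\ip{x-a_i}v,\qquad S_j=\frac{q_j-q_i}2\ \ (j\ne i),\qquad S_0\equiv W_i .
\]
For the extra index $0$, set $a_0=a_i$, $V_0=V_i$ and $\Delta_{i0}=\Delta$.

On $V_i$ we have $\beta^2=\rho^2+q_i+\min_jS_j$. So there $f_i>0$ forces $0\le S_j<Z$ for some $j$. On another cell $V_j$ we have $\beta^2\le\rho^2+q_i+S_j$, and $f_i>0$ forces $Z<S_j\le0$. In both cases $f_i\le\big||x-z|-\sqrt{q_i+\rho^2}\big|\le|Z|/|x-a_i|$. Hence $\Lambda_i(z)$ is at most a sum of $2k^2$ integrals
\[
I=\int_{V_{j'}}\frac{|Z|}{|x-a_i|}\,1\{0\le S_j/Z\le1\}\,d\mu_l,
\]
indexed by $j$, by $j'\in\{i,j\}$ and by $l\in\{1,\dots,k\}$.

We slice along the hyperplanes $H_s=\{S_j=sZ\}$, $0<s\le1$. Their normals are $N_s=\nabla(S_j-sZ)$, namely $2sv-\Delta_{ij}e_{ij}$ for $j\ne0$ and $2sv$ for $j=0$. They are nonzero by admissibility. On $H_s$ we have $|\nabla(S_j/Z)|=|N_s|/|Z|$, so the coarea formula gives
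\begin{equation}\label{coarea}
I=\int_0^1\frac1{|N_s|\operatorname{vol}B(0,1)}\int_{Q_s}\frac{Z^2}{|x-a_i|}\,d\mathcal H^{m-1}(x)\,ds,\qquad Q_s=H_s\cap V_{j'}\cap B(c_l,1).
\end{equation}
Fix $s$ with $\mathcal H^{m-1}(Q_s)>0$. Let $p$ be the point of the convex set $Q_s$ nearest to $c_l$, and let $h=|p-c_l|$. For $x\in Q_s$ we have $|x-p|^2\le|x-c_l|^2-h^2$. So $Q_s$ lies in the $(m-1)$-dimensional ball $Q\subset H_s$ with center $p$ and radius $r=\sqrt{1-h^2}$.

\emph{The slice is far from $c_l$.} Let $D_j^2=\Delta_{ij}^2+4\rho^2$. For $j\ne0$, the values of $S_j-sZ$ at $a_i$ and $a_j$ are
\[
\Delta_{ij}^2/2-s\tau\qquad\text{and}\qquad-\Delta_{ij}^2/2-s\tau+2s\Delta_{ij}\ip{e_{ij}}v .
\]
For $j=0$ its value at $a_i$ is $W_i-s\tau$. In every case admissibility gives
\[
|(S_j-sZ)(a_{j'})|\ge(1-C\delta)\Delta_{ij}^2/2,\qquad|N_s|\le(1+C\delta)D_j .
\]
Since $p\in H_s$, it follows that $|p-a_{j'}|\ge(1-C\delta)\Delta_{ij}^2/(2|N_s|)\ge c\sqrt{\Theta/m}$. Since $p\in V_{j'}$, we also have $|p-a_{j'}|\le|p-a_l|\le h+C\theta$. As $\theta=o(m^{-1/2})$, we conclude that $|p-a_{j'}|\le2h$ and, enlarging $C$ at each step,
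\begin{equation}\label{h}
h\ge(1-C\delta)\frac{\Delta_{ij}^2}{2|N_s|}\ge(1-C\delta)\frac{\Delta_{ij}^2}{2D_j}\ge\frac{1-C\delta}2\sqrt{\Theta/m}.
\end{equation}

\emph{The function $Z$ is small on the slice.} From $D_j\le\Delta_{ij}+4|v|$ we get $D_j\min\{\Delta,|v|\}\le C\Delta_{ij}|v|$. With \eqref{h}, this gives $\Delta_{ij}\min\{\Delta,|v|\}\le Ch|v|$. Hence
\[
|Z(p)|\le|\tau|+2|v||p-a_{j'}|+2|\ip{a_{j'}-a_i}v|\le Ch|v| .
\]
So the mean of $Z^4$ over $Q$ is at most $C|v|^4(h^4+m^{-2})\le C|v|^4h^4$. By \eqref{neg} in dimension $m-1$, the mean of $|x-a_i|^{-2}$ over $Q$ is at most $C/r^2$.

\emph{Conclusion.} We have $\mathcal H^{m-1}(Q)/\operatorname{vol}B(0,1)=\kappa_mr^{m-1}$, and $1/|N_s|\le Ch/\Delta^2$ by \eqref{h}. By Cauchy--Schwarz, the $s$-integrand in \eqref{coarea} is at most
\[
C|v|^2\,\frac{\sqrt m\,h^3}{\Delta^2}\,e^{-(m-2)h^2/2}.
\]
This decreases in $h$ for $h^2\ge3/(m-2)$, and $\Theta\to\infty$. So we may substitute the last bound of \eqref{h}, which gives
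\[
I\le C|v|^2\,\Theta^{3/2}L^{-1}e^{-(1-C\delta)\Theta/8}.
\]
By \eqref{basic}, $L\ge me^{-\lambda/2}$. Sum the $2k^2$ terms and absorb the factor $C\Theta^{3/2}\le e^{\delta\Theta}$ into the exponent.
\end{proof}

\end{document}
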